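# The Grenander Estimator under Strong Mixing: Minimax Risk and the Chernoff Limit at Almost Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Returns on financial assets are dependent, and their distribution is often unimodal. We determine how well a unimodal marginal density can be estimated when the dependence of a stationary process is restricted only by a nonincreasing bound $\alpha(j)\le a_j$ on its strong mixing coefficients. We assume a regularity condition that is met by every summable bound and by every power $j^{-\beta}$, $\beta>0$. The minimax $L_1$ risk over unimodal densities on $[0,1]$ with a fixed bound $H\ge2$ then has order $\min_q\{q^{-1}\sum_{j<q}a_j+(q/n)^{1/2}\}$, where $a_0=1$. For $\beta<1$ this is $n^{-\beta/(2\beta+1)}$. The Grenander estimator with Birgé's choice of mode attains this order without knowing the mixing rate. The order $n^{-1/3}$ is attainable if and only if $\sum a_j<\infty$. In that case we also prove a Chernoff limit at almost every point where the density has a nonzero derivative, given a consistent estimate of the mode. For bounded densities with bounded support we find the exact constant in the $L_1$ risk. Neither joint densities nor time reversibility are assumed.

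**Keywords:** Unimodal density, Stationary process, Strong mixing, Minimax risk, Chernoff distribution.

## 1 Introduction

Histograms of asset returns usually have a single peak, but they are poorly described by the normal law of the Black-Scholes model. The Grenander (1956) estimator is a natural alternative, since it uses only unimodality and has no bandwidth. For independent observations it is well understood. It has a Chernoff limit at rate $n^{1/3}$ (Prakasa Rao, 1969), the constant in its $L_1$ error is known for smooth densities (Groeneboom, 1985), and its $L_1$ risk has the minimax order even when the mode is unknown (Birgé, 1989, 1997).

Returns are not independent, and Jeng and Mykland (2008) asked whether the efficient rate survives dependence. They state the Chernoff limit for time reversible stationary processes with $\sum\alpha(j)<\infty$. Their argument needs more than this condition. The variance calculation bounds conditional probabilities by $\alpha(j)$, which is a property of uniform mixing, and the moment bound used for tightness has exponent one, where Chentsov's criterion needs a larger exponent. Other limit theorems impose conditions on bivariate densities (Anevski and Hössjer, 2006; Anevski, 2026) or assume absolute regularity (Seo and Otsu, 2018).

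Less is known about efficiency. Under summable mixing, linear estimators have the same order of integrated variance as for independent data (Viennet, 1997; Rio, 2017, Chapter 1). The Grenander estimator, however, chooses its own bins, so one must control the empirical measure uniformly over a growing number of intervals. The available inequalities under strong mixing lose a logarithm or need faster mixing (Rio, 2017, Chapter 7; Bücher, 2015; Scholze and Steland, 2024). Deb and Mukherjee (2024) allow slow decay, but of stronger mixing coefficients. When $\alpha(j)$ has order $j^{-\beta}$ with $\beta<1$, the variance bound gives only $n^{-\beta/3}$, even for a histogram tuned with knowledge of $\beta$.

In this paper we show that the minimax rate in that case is $n^{-\beta/(2\beta+1)}$ and that the Grenander estimator attains it. The same estimator has the minimax order for every mixing bound satisfying condition (2.3) below, over bounded unimodal densities on a bounded interval. The condition proposed by Jeng and Mykland turns out to be exactly the one that gives the cube root rate. It also gives their limit law at almost every point with nonzero derivative, after a correction for ties. To our knowledge these results are new.

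The main step is a bound on a truncated second moment, summed over all cells of a partition. It combines the doubling argument of Ibragimov (1975), a Fourier representation in the manner of von Bahr and Esseen (1965), and the Hilbert space covariance inequality of Dehling and Philipp (1982). We then chain on lower deviations only, an idea that appears in Rio's (2017, Chapter 8) treatment of absolutely regular sequences. The tail bound for this step follows the stopping time arguments of Ottaviani and Hoffmann-Jørgensen; see Bücher (2015) for the former under strong mixing.

Section 2 describes the estimator and states the results. Section 3 gives their consequences for return series, and Section 4 concludes. Proofs are in the Appendix.

## 2 Method and asymptotic results

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary, with marginal law $P$, distribution function $F$ and density $f$. We assume that $f$ is nondecreasing to the left of a point $m_0$ and nonincreasing to its right. Let $P_n$ and $F_n$ be the empirical measure and distribution function of $X_1,\dots,X_n$.

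For a point $m$ that is not an observation, let $\hat F_n(\cdot;m)$ be the greatest convex minorant of $F_n$ on $(-\infty,m]$ and its least concave majorant on $[m,\infty)$. The Grenander estimator $\hat f_n(\cdot;m)$ is the right derivative of $\hat F_n(\cdot;m)$. Thus

$$\hat f_n(x;m)=\inf_{m\le u\le x}\ \sup_{v>x}\frac{F_n(v)-F_n(u)}{v-u},\qquad x>m.\tag{2.1}$$

When the mode is unknown we follow Birgé (1997). Let $\hat m$ be a measurable choice of $m$ that minimizes $\|\hat F_n(\cdot;m)-F_n\|_\infty$ to within $1/n$, and write $\hat f_n=\hat f_n(\cdot;\hat m)$.

Let $b_k(f)$ be the $L_1$ distance from $f$ to the set of nonnegative integrable step functions that are unimodal about $m_0$ and take at most $k$ positive values. Put

$$D_{n,k}=\sup\{|P_n(A)-P(A)|:\ A\text{ is a union of at most }k\text{ intervals}\}.$$

The following lemma is essentially due to Birgé (1989, 1997). It does not involve the dependence.

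**Lemma 2.1** *Almost surely, for every $k\ge1$,*

$$\|\hat f_n(\cdot;m_0)-f\|_1\le2b_k(f)+2D_{n,2k+2},\qquad \|\hat f_n-\hat f_n(\cdot;m_0)\|_1\le8D_{n,1}+2/n.$$

### 2.1 Minimax risk in the case of sampling from a stationary process

The strong mixing coefficients are

$$\alpha(j)=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge j)\}.$$

Let $1=a_0\ge a_1\ge\dots\ge0$, and put $\bar a(q)=q^{-1}\sum_{j=0}^{q-1}a_j$ for integers $q\ge1$. We assume

$$\alpha(j)\le a_j,\qquad j\ge1.\tag{2.2}$$

For the upper bounds we also assume that, for some $K\ge1$ and $0<\gamma\le1$,

$$\bar a(q')\le K(q/q')^{\gamma}\,\bar a(q),\qquad q'\ge q\ge1.\tag{2.3}$$

Every summable sequence satisfies (2.3), with $\gamma=1$ and $K=\sum a_j$. So does $a_j=j^{-\beta}$ for every $\beta>0$, with suitable $K$ and $\gamma$. In this subsection and its proofs, $C$ denotes a constant depending only on $K$ and $\gamma$.

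Define

$$S_\ell(A)=\sum_{i=1}^{\ell}\{1(X_i\in A)-P(A)\},\qquad \psi_q(y)=\min(y^2/q,\,|y|).$$

Under slow mixing, the variance of $S_\ell(A)$ can be dominated by long clusters that seldom occur. The function $\psi_q$ charges a cluster longer than $q$ only in proportion to its length. The next lemma bounds this charge by one measure of small total mass.

**Lemma 2.2** *Assume (2.2) and (2.3). For every integer $q\ge1$ there is a measure $\lambda$ on $\mathbb R$ with $\lambda(\mathbb R)\le C\bar a(q)$ such that*

$$E\psi_q(S_\ell(J))\le\ell\lambda(J)$$

*for every open interval $J$ and every multiple $\ell$ of $q$ with $\ell\lambda(J)\le q$.*

Second moments alone lose a logarithm in chaining. But a small interval can fall short of its expected count only slowly, and this leaves time for mixing to act.

**Lemma 2.3** *Assume (2.2) and (2.3). Let $I$ be an open interval, $n,q\ge1$ integers, $0<\rho\le2$, and $\mu$ a measure with $n\mu(I)\le\rho q$. Suppose that for every open interval $J\subset I$ and every multiple $\ell\le n$ of $q$,*

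$$E\psi_q(S_\ell(J))\le\ell\mu(J),\qquad\{\bar a(q)+q/n\}P(J)\le\mu(J).$$

*Then there is a random variable $\xi\ge0$ with $E\xi\le Cq\rho^{1+\gamma/4}$ such that, for every $k$ and every union $A$ of $k$ subintervals of $I$,*

$$-S_n(A)\le90kq\rho^{1/4}+\xi.$$

Together the two lemmas give a maximal inequality.

**Theorem 1** *Under (2.2) and (2.3), for all integers $n,k,q\ge1$,*

$$ED_{n,k}\le C\{\bar a(q)+kq/n\}.$$

For independent data $\bar a(q)=1/q$, and the best $q$ gives the Vapnik-Chervonenkis bound $C(k/n)^{1/2}$. Now define

$$r_n=\min_{q\ge1}\{\bar a(q)+(q/n)^{1/2}\}.\tag{2.4}$$

**Theorem 2** *Under (2.2) and (2.3), for every unimodal density $f$ and every $n$,*

$$E\|\hat f_n-f\|_1\le C\inf_{k,q\ge1}\{b_k(f)+\bar a(q)+kq/n\}.$$

*If $f$ is supported on $[0,1]$ and bounded by $H$, then $E\|\hat f_n-f\|_1\le CH^{1/2}r_n$.*

No estimator improves on this order. The lower bound does not need (2.3).

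**Theorem 3** *Let $1=a_0\ge a_1\ge\dots\ge0$ and $n\ge1$. For every estimator $\tilde f_n$ there is a time reversible stationary process satisfying (2.2), with a nonincreasing marginal density $f\le2$ on $[0,1]$, such that*

$$E\|\tilde f_n-f\|_1\ge r_n/300.$$

*The process can be chosen so that each of its finite dimensional distributions has a bounded density.*

If $\sum a_j<\infty$, then $r_n$ has order $n^{-1/3}$. Conversely, suppose that $r_n\le cn^{-1/3}$ for infinitely many $n$. The minimizers in (2.4) then satisfy $n^{1/3}/c\le q\le c^2n^{1/3}$, so $\sum_{j<q}a_j=q\bar a(q)\le c^3$ for arbitrarily large $q$. Hence **the minimax risk has order $n^{-1/3}$ if and only if $\sum a_j<\infty$.**

### 2.2 Limit distribution under summable mixing

We now assume only that

$$\sum_{j=1}^\infty\alpha(j)<\infty.\tag{2.5}$$

This condition allows ties. Let $d_j$ be the density of the measure $B\mapsto\Pr(X_0=X_j\in B)$, and put

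$$\sigma^2(x)=f(x)+2\sum_{j\ge1}d_j(x).$$

If ties have probability zero, then $\sigma^2=f$. Let $W$ be a two-sided standard Brownian motion, and let $Z$ be the location of the maximum of $W(u)-u^2$. The local empirical process at $x$ is

$$W_n(u)=n^{2/3}\{(F_n-F)(x+un^{-1/3})-(F_n-F)(x)\}.$$

**Lemma 2.4** *Assume (2.5). For almost every $x$, $\sigma^2(x)$ is finite, $W_n$ converges in distribution to $\sigma(x)W$ in the uniform norm on each compact interval, and*

$$E\sup_{|u|\le R}|W_n(u)|\le C_xR^{1/2}\qquad\text{for all }n\ge1,\ R\ge1.\tag{2.6}$$

**Theorem 4** *Assume (2.5).*

*(a) Let $m_n$ be an estimator that converges to $m_0$ in probability and is not an observation. For almost every $x$ with $f'(x)\ne0$,*

$$n^{1/3}\{\hat f_n(x;m_n)-f(x)\}\xrightarrow{L}|4\sigma^2(x)f'(x)|^{1/3}Z.$$

*If the mode is unique, one may take $m_n=\hat m$.*

*(b) If $f$ is bounded and has bounded support, then*

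$$n^{1/3}E\|\hat f_n-f\|_1\longrightarrow E|Z|\int|4\sigma^2(x)f'(x)|^{1/3}dx<\infty.$$

Part (b) needs no smoothness. The density may have jumps, flat pieces and a singular part, and $f'$ is its derivative almost everywhere.

The process in Theorem 3 changes with $n$. The last result shows that (2.5) cannot be weakened for a fixed process either.

**Theorem 5** *Let $a_j\downarrow0$ with $\sum a_j=\infty$, and let $f$ be any unimodal density. There are a time reversible stationary process with marginal density $f$ satisfying (2.2), and sample sizes $n_i\to\infty$, such that*

$$n_i^{1/3}|\hat f_{n_i}(x;m_0)-f(x)|\to\infty\quad\text{in probability}$$

*for almost every $x$ with $f'(x)\neq0$.*

## 3 Density estimation for return series

The mixing rate of a return series is hard to determine, and persistent volatility may make it slow. Table 1 gives the orders that follow from Theorems 2 and 3. The same estimator attains all three, so the user does not have to decide which row applies.

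| Bound on $\alpha(j)$ | Order of the minimax $L_1$ risk |
|---|---|
| summable | $n^{-1/3}$ |
| $j^{-1}$ | $(\log n/n)^{1/3}$ |
| $j^{-\beta}$, $0<\beta<1$ | $n^{-\beta/(2\beta+1)}$ |

Table 1: Minimax risk for unimodal densities on $[0,1]$ bounded by a fixed $H\ge2$.

Theorem 4 also gives confidence intervals. Assume (2.5), a unique mode and no ties. Let

$$\tilde f_n'(x)=h^{-2}\{F_n(x+h)-2F_n(x)+F_n(x-h)\},\qquad h\to0,\quad nh^3\to\infty.$$

By (2.6) its random error is $O_P\{(nh^3)^{-1/2}\}$, so it is consistent for $f'(x)$ at almost every $x$. The 95% quantile of $Z$ is $z\approx0.845$ (Groeneboom and Wellner, 2001). Hence

$$\hat f_n(x)\pm z\,n^{-1/3}|4\hat f_n(x)\tilde f_n'(x)|^{1/3}$$

has asymptotic coverage 90% at almost every $x$ with $f'(x)\ne0$. No long-run variance has to be estimated.

## 4 Conclusion

For bounded unimodal densities on a bounded interval, the Grenander estimator has the minimax order of risk under every summable or polynomial bound on the strong mixing coefficients. Summability is the exact condition for the cube root rate. It also gives the Chernoff limit at almost every point with nonzero derivative.

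Two limitations remain. Condition (2.3) excludes very slow rates such as $1/\log j$, for which we prove only the lower bound. Theorem 4(a) allows an exceptional null set that depends on the process, so it makes no claim at a point fixed in advance.

## 5 Appendix

### 5.1 Two tools

For random elements of a separable real Hilbert space, write $\operatorname{cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$. Suppose that $U$ is a function of $(X_i,i\le0)$ and $V$ is a function of $(X_i,i\ge j)$. Dehling and Philipp (1982, Lemma 2.2) deduce from Grothendieck's inequality that

$$|\operatorname{cov}(U,V)|\le10\,\alpha(j)\operatorname{ess\,sup}\|U\|\operatorname{ess\,sup}\|V\|.$$

Given finitely many such pairs, apply this to $(\pm U_1,\dots,\pm U_k)$ and $(V_1,\dots,V_k)$ with suitable signs. If $\sum_i\|U_i\|^2\le B$ and $\sum_i\|V_i\|^2\le B$, we get

$$\sum_i|\operatorname{cov}(U_i,V_i)|\le10B\alpha(j).\tag{5.1}$$

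Let $\theta_j(J)$ be the supremum of $|\operatorname{cov}(U,V)|$ over real $U,V$ as above with $|U|\le1(X_0\in J)$ and $|V|\le1(X_j\in J)$. For disjoint intervals $J_i$ and any interval $J$,

$$\sum_i\theta_j(J_i)\le10\alpha(j),\qquad ES_\ell(J)^2\le\ell\Big\{P(J)+2\sum_{1\le j<\ell}\theta_j(J)\Big\}.\tag{5.2}$$

The second tool turns such bounds into measures. Let $\omega\ge0$ be a function of bounded open intervals, with $\sum_i\omega(J_i)\le B$ for every finite disjoint family. Then there is a measure $\lambda$ with

$$\lambda(\mathbb R)\le B,\qquad\omega(J)\le\lambda(\bar J).\tag{5.3}$$

Indeed, let $G(t)$ be the supremum of $\sum_i\omega(J_i)$ over disjoint families in $(-\infty,t)$. Then $G$ is nondecreasing, $0\le G\le B$, and $\omega((s,t))\le G(t)-G(s)$. Take for $\lambda$ the Stieltjes measure of $G$.

### 5.2 Proof of Lemma 2.1

Write $\hat f=\hat f_n(\cdot;m_0)$ and $\hat F=\hat F_n(\cdot;m_0)$. Let $g$ be a right-continuous step function as in the definition of $b_k(f)$. To the right of $m_0$, the set $\{\hat f>g\}$ has at most $k+1$ components.

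Consider a component with endpoints $u<v$. Then $\hat f(v-)>g(v-)\ge g(v)\ge\hat f(v)$, so $v$ is a vertex of the majorant and $\hat F(v)=F_n(v)$. Since $\hat F(u)\ge F_n(u)$, we have $\int_u^v\hat f\le P_n((u,v])$. The left side of $m_0$ is symmetric. Hence

$$\int(\hat f-g)_+\le D_{n,2k+2}+\int(f-g)_+.$$

The first claim follows from $\|\hat f-f\|_1=2\int(\hat f-f)_+\le2\int(\hat f-g)_++2\int(g-f)_+$.

Let $m<m'$. By (2.1) and its reflection, $\hat f_n(\cdot;m)-\hat f_n(\cdot;m')$ is nonnegative to the left of $m$ and nonpositive to the right of $m'$. Between them it is nonincreasing. It therefore changes sign at most once, and its $L_1$ norm is $2\|\hat F_n(\cdot;m)-\hat F_n(\cdot;m')\|_\infty$.

The function $F+D_{n,1}$ is a concave majorant of $F_n$ to the right of $m_0$, and $F-D_{n,1}$ is a convex minorant to the left. So

$$\|\hat F-F_n\|_\infty\le2D_{n,1},\qquad\|\hat F_n(\cdot;\hat m)-F_n\|_\infty\le2D_{n,1}+1/n.\tag{5.4}$$

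This proves the second claim. ∎

### 5.3 Proof of Lemma 2.2

Let $\mathcal H$ be the complex space $L_2((0,1/q),t^{-2}dt)$, regarded as a real Hilbert space. Let $\Phi(y)\in\mathcal H$ be the function $t\mapsto1-e^{\mathrm ity}$, and put

$$\phi(y)=\|\Phi(y)\|^2=|y|\int_0^{|y|/q}|1-e^{\mathrm is}|^2s^{-2}ds.$$

The integrand is at most one, is at least $1/2$ on $(0,1)$, and has integral $\pi$ over $(0,\infty)$. Hence $\psi_q/2\le\phi\le4\psi_q$. Also

$$\phi(y+z)=\|\Phi(y)-\Phi(-z)\|^2,\tag{5.5}$$

so $\{E\phi(\cdot)\}^{1/2}$ satisfies the triangle inequality. If $EU=0$ and $0<t\le1/q$, then

$$|E(1-e^{\mathrm itU})|\le E\min(t^2U^2/2,\,2t|U|)\le4tE\phi(U).$$

Consequently

$$\|E\Phi(U)\|^2\le16\{E\phi(U)\}^2/q.\tag{5.6}$$

Fix a bounded open interval $J$ and write $u(\ell)=E\phi(S_\ell(J))$. For $r\ge0$ let $\ell_r=2^rq$ and $g_r=2^{\lfloor r/2\rfloor}q$. Put

$$U=S_{\ell_r}(J),\qquad V=S_{2\ell_r+g_r}(J)-S_{\ell_r+g_r}(J),\qquad c_r(J)=|\operatorname{cov}(\Phi(U),\Phi(-V))|.$$

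The sum $S_{2\ell_r}(J)$ differs from $U+V$ by two sums of length $g_r$. By (5.5) and (5.6),

$$u(2\ell_r)^{1/2}\le\{2u(\ell_r)+32u(\ell_r)^2/q+2c_r(J)\}^{1/2}+2u(g_r)^{1/2}.$$

Let $v_r=\max_{s\le r}u(\ell_s)/\ell_s$. Since $g_r=\ell_{\lfloor r/2\rfloor}$ and $g_r/\ell_r\le2^{-r/2}$,

$$v_{r+1}\le(1+2^{1-r/4})^2\,(1+16\cdot2^rv_r)\,\{v_r+c_r(J)/\ell_r\}.$$

Put $\Pi=\prod_{r\ge0}(1+2^{1-r/4})^2<\infty$ and

$$\omega(J)=24e\Pi\Big\{v_0+\sum_{r\ge0}c_r(J)/\ell_r\Big\}.$$

Iteration gives $v_r\le(24e)^{-1}\omega(J)\exp(16\sum_{s<r}2^sv_s)$. By induction, $v_r\le\omega(J)/24$ whenever $2^r\omega(J)\le1$.

Now let $\ell$ be a multiple of $q$ with $\ell\omega(J)\le q$, and choose $r$ with $\ell_r\le\ell<2\ell_r$. The binary expansion of $\ell/q$ and the triangle inequality give $u(\ell)\le(1-2^{-1/2})^{-2}\ell v_r\le12\ell v_r$. Therefore

$$E\psi_q(S_\ell(J))\le\ell\omega(J).\tag{5.7}$$

It remains to sum $\omega$ over disjoint intervals $J_i$. We have $v_0\le4ES_q(J)^2/q^2$, so by (5.2) these terms add up to at most $C\bar a(q)$. For the other terms we use the deterministic bound

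$$\sum_i\|\Phi(S_\ell(J_i))\|^2\le4\sum_i|S_\ell(J_i)|\le8\ell.$$

By (5.1) and (2.3),

$$\sum_ic_r(J_i)/\ell_r\le80\alpha(g_r)\le80\bar a(g_r)\le80K2^{-\gamma\lfloor r/2\rfloor}\bar a(q).$$

Hence $\sum_i\omega(J_i)\le C\bar a(q)$. Take $\lambda$ from (5.3). If $J$ is open and $\ell\lambda(J)\le q$, apply (5.7) to bounded intervals with closure in $J$ and let them increase to $J$. ∎

### 5.4 Proof of Lemma 2.3

We may assume $\mu(I)>0$. For $r\ge0$, cut $I$ at the quantiles of orders $i2^{-r}$, $0<i<2^r$, of the normalized restriction of $\mu$ to $I$. The resulting open intervals, some possibly empty, are the cells of level $r$. The partitions are nested. Put $\rho_r=2^{-r}\rho$ and $y_r=q\rho_r^{1/4}$. A cell $J$ of level $r$, with $p=P(J)$, satisfies

$$n\mu(J)\le\rho_rq,\qquad np\,\bar a(q)\le\rho_rq,\qquad p\le\min(1,\rho_r).\tag{5.8}$$

*Step 1: one cell.* Suppose $p>0$, since otherwise $-S_n(J)\le0$. Let $y\ge y_r$. Then $y/p\ge q$, so there is a multiple $g$ of $q$ with $y/(2p)\le g\le y/p$. Put $L=\lfloor n/g\rfloor$ and $T_j=-S_{jg}(J)$ for $0\le j\le L$. Counts are nonnegative, so

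$$T_{j+1}-T_j\le y,\qquad-S_n(J)\le T_L+y.$$

We bound $\Pr\{-S_n(J)>7y\}$, and may assume $L\ge1$. With $\eta=\rho_rq/\psi_q(y)$, Markov's inequality gives $\Pr(|T_j-T_i|>y)\le\eta|j-i|/L$.

Let $\tau$ be the first $j\le L$ with $T_j>3y$, or infinity if there is none. Let

$$B=\{\tau\le L-2,\ |T_L-T_{\tau+1}|>y\}.$$

The event $\{\tau=j\}$ and the variable $T_L-T_{j+1}$ are separated by $g$ time steps. Summing over $j$,

$$\Pr(B)\le\min(\eta,1)\Pr(\tau\le L)+L\alpha(g).\tag{5.9}$$

If $\tau\le L$, then $B$ occurs, or some step $T_{j+1}-T_j$ is less than $-y$, or $T_L>y$. Hence $\Pr(\tau\le L)\le\Pr(B)+2\eta\le3\eta+L\alpha(g)$. Putting this into (5.9) gives $\Pr(B)\le3\eta^2+2L\alpha(g)$.

If $-S_n(J)>7y$, then $T_L>6y$, while $T_\tau\le4y$ and $T_{\tau+1}\le5y$. So $B$ occurs. By (2.3) and (5.8),

$$L\alpha(g)\le\frac{2np}{y}K\Big(\frac{2pq}{y}\Big)^\gamma\bar a(q)\le4K(\rho_rq/y)^{1+\gamma}.$$

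We have shown that, for $y\ge y_r$,

$$\Pr\{-S_n(J)>7y\}\le3\rho_r^2q^2(q^2y^{-4}+y^{-2})+8K(\rho_rq/y)^{1+\gamma}.$$

Integration gives

$$E\{-S_n(J)-7y_r\}_+\le Cq(\rho_r^{5/4}+\rho_r^{1+3\gamma/4})\le Cq\rho_r^{1+\gamma/4}.$$

*Step 2: chaining.* Let $\xi$ be the sum of $\{-S_n(J)-7y_r\}_+$ over all levels $r$ and all cells $J$ of level $r$. There are at most $2^r$ such cells, so $E\xi\le Cq\rho^{1+\gamma/4}$.

We may take the intervals forming $A$ to be disjoint. Fix $R$. Each interval contains a disjoint union of cells, at most two from each level $r\le R$, that covers it apart from cut points and parts of two cells of level $R$. An uncovered set $A'$ contributes $-S_n(A')\le nP(A')$. By (5.8),

$$-S_n(A)\le14k\sum_{r\ge0}y_r+\xi+2kn\rho_R.$$

Let $R\to\infty$, and note that $14/(1-2^{-1/4})<90$. ∎

### 5.5 Proofs of Theorems 1 and 2

Take $\lambda$ from Lemma 2.2 and put $\mu=\lambda+\{\bar a(q)+q/n\}P$. Cut the line at quantiles of $\mu$ into at most

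$$N=\lceil n\mu(\mathbb R)/q\rceil\le Cn\bar a(q)/q+2$$

open intervals $I$ with $n\mu(I)\le q$. Lemma 2.3 applies to each with $\rho=1$, and gives variables $\xi_I$ with $E\xi_I\le Cq$.

A union $A$ of at most $k+1$ intervals is cut into at most $k+N$ pieces. Removing the cut points cannot decrease $-S_n(A)$. Hence

$$-S_n(A)\le90(k+N)q+\sum_I\xi_I.$$

Since $S_n(A)=-S_n(A^c)$, the right side bounds $nD_{n,k}$. Its expectation is at most $C\{kq+n\bar a(q)\}$, which proves Theorem 1.

The first claim of Theorem 2 follows from Theorem 1 and Lemma 2.1. For the second, round $f$ down to a multiple of $H/k$ to see that $b_k(f)\le H/k$. If the minimizer $q$ in (2.4) is at most $n$, take $k=\lceil(Hn/q)^{1/2}\rceil$. Otherwise $r_n>1$ and the claim is trivial. ∎

### 5.6 Proof of Theorem 3

We let clusters of different lengths have different distributions. Long clusters then influence the marginal density but supply few independent observations.

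Let $q$ be the least integer with $(q/n)^{1/2}\ge\bar a(q)$, and put $\varepsilon=\bar a(q)$. Then $q\le n$ and $n\varepsilon^2\le q$. If $q>1$, minimality gives $(q/n)^{1/2}\le\sqrt2\,\bar a(q-1)\le2\sqrt2\,\varepsilon$. If $q=1$, then $n=1$. In both cases $r_n\le4\varepsilon$.

Put $\pi_\ell=a_{\ell-1}-a_\ell$ for $1\le\ell<q$, and $\pi_q=a_{q-1}$. Then

$$\sum_\ell\pi_\ell=1,\qquad\sum_{\ell>j}\pi_\ell\le a_j,\qquad\sum_\ell\ell\pi_\ell=q\varepsilon.$$

Divide $[0,1]$ into $k=\lceil1/\varepsilon\rceil$ equal bins. Let $f_0$ equal $3/2-(i-1/2)/k$ on bin $i$. For $\tau\in\{0,1\}^k$, let $g_\tau$ equal $\tau_i$ on the left half of bin $i$ and $-\tau_i$ on its right half. For $\ell\le q$, the function $f_{\ell,\tau}=f_0+\ell g_\tau/(4q)$ is a density and is at least $1/4$ on $[0,1]$.

*The process.* Independently on each set of $\ell\le q$ consecutive integers, place a Poisson number of clusters with mean $\pi_\ell/(3\ell)$. Give each cluster an independent mark with density $f_{\ell,\tau}$. If time $i$ is covered by exactly one cluster, draw $X_i$ uniformly from the half bin containing its mark. Otherwise draw $X_i$ from $f_0$. These draws are conditionally independent.

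The process is stationary and time reversible, and its finite dimensional densities are bounded. The probability that some cluster covers both $0$ and $j$ is at most $a_j/3$. Deleting all such clusters makes $(X_i,i\le0)$ and $(X_i,i\ge j)$ independent, and changes the probability of any event by at most $a_j/3$. This proves (2.2).

A given time is covered by exactly one cluster, and that cluster has length $\ell$, with probability $e^{-1/3}\pi_\ell/3$. So the marginal density is

$$f_\tau=f_0+bg_\tau,\qquad b=e^{-1/3}\varepsilon/12.$$

It is at most 2, and it is nonincreasing because $2b\le1/k$.

*The bound.* The sample is obtained from the marked clusters meeting $\{1,\dots,n\}$ by a randomization that does not depend on $\tau$. A cluster of length $\ell$ has at most $2n$ such positions. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback-Leibler divergence between the laws of the sample is therefore at most

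$$\sum_\ell\frac{2n\pi_\ell}{3\ell}\int_0^1\frac{(f_{\ell,\tau}-f_{\ell,\tau'})^2}{f_{\ell,\tau'}}\le\sum_\ell\frac{2n\pi_\ell}{3\ell}\cdot\frac{\ell^2}{4q^2k}=\frac{n\varepsilon}{6qk}\le\frac16.$$

By Pinsker's inequality their total variation distance is less than $1/2$. On the bin where they differ, $f_\tau$ and $f_{\tau'}$ are at $L_1$ distance $b/k$. So the two risks of $\tilde f_n$ on that bin add up to at least $b/(2k)$. As in Assouad's lemma, we average over $\tau$ and sum over bins. This gives an average risk of at least $b/4\ge r_n/300$. ∎

### 5.7 Proof of Lemma 2.4

Take $a_j=\alpha(j)$ for $j\ge1$, so that (2.3) holds with $\gamma=1$ and $K=\sum a_j$. By (5.2) and (5.3), for each integer $L\ge0$ there is a measure $\lambda_L$ with

$$\sum_{j>L}\theta_j(J)\le\lambda_L(\bar J),\qquad\lambda_L(\mathbb R)\le10\sum_{j>L}\alpha(j).$$

*Step 1: a local maximal inequality.* Put $\nu=KP+2\lambda_0$. By (5.2) and approximation from inside, $ES_\ell(J)^2\le\ell\nu(J)$ for open intervals $J$. So Lemma 2.3 applies, with $\mu=\nu/q+(q/n)P$, whenever

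$$n\nu(I)/q^2+P(I)\le\rho\le2.\tag{5.10}$$

Take $\rho=2$ and $q=1+\lfloor\{n\nu(I)\}^{1/2}\rfloor$. For a subinterval $J$ we have $S_n(J)=S_n(I)-S_n(I\setminus J)$, and $E\{S_n(I)\}_+=E\{-S_n(I)\}_+$. Thus the lemma controls both signs, and

$$E\sup_{J\subset I}|S_n(J)|\le C[1+\{n\nu(I)\}^{1/2}]\tag{5.11}$$

for every open interval $I$, where the supremum is over subintervals.

*Step 2: the choice of $x$.* Put $d_0=f$. Let $w_{j,s}$ be the density of $B\mapsto\Pr(X_0\in B,\ 0<|X_j-X_0|<1/s)$, for integers $j,s\ge1$. Its integral tends to zero as $s\to\infty$. By Lebesgue's differentiation theorem and Fatou's lemma, almost every $x$ has the following two properties.

1. The distribution function of each $\lambda_L$ has a finite derivative $\lambda_L'(x)$, and $\liminf_L\lambda_L'(x)=0$.
2. The point $x$ is a Lebesgue point of every $d_j$ and $w_{j,s}$, and $\liminf_sw_{j,s}(x)=0$ for every $j$.

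Fix such an $x$. Then $\sup_{t>0}\nu([x-t,x+t])/t<\infty$, so (5.11) gives (2.6).

Write $\delta=n^{-1/3}$. Let $h$ be a step function supported in $(-R,R)$ with $|h|\le1$. Put $h_i=h((X_i-x)/\delta)$ and $I=(x-R\delta,x+R\delta)$. Splitting according to whether $X_0=X_j$, property 2 gives

$$\delta^{-1}Eh_0h_j\longrightarrow d_j(x)\int h^2,\qquad j\ge0.\tag{5.12}$$

Taking for $h$ the indicator of $(-1,1)$ shows that $\sum_{j\ge1}d_j(x)\le\lambda_0'(x)<\infty$.

*Step 3: finite dimensional distributions.* Put $\zeta_i=\delta(h_i-Eh_i)$. By the Cramér-Wold device it suffices to show that $\sum_{i\le n}\zeta_i$ converges to $N(0,\sigma^2(x)\int h^2)$. We use a Lindeberg expansion of the kind in Dedecker and Rio (2000).

Fix a real $t$ and an integer $L$. Let $e_i=\exp(\mathrm it\sum_{j=1}^i\zeta_j)$ and $\varphi_i=Ee_i$. In this step $C$ may depend on the process and on $x,h,t$, but not on $n$ or $L$. We have $|\zeta_i|\le2\delta$, $E|\zeta_i|\le C\delta^2$ and $E\zeta_i^2\le C/n$. Taylor's formula and $E\zeta_i=0$ give

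$$\varphi_i-\varphi_{i-1}=\mathrm it\sum_{j=1}^{i-1}E(e_{i-j}-e_{i-j-1})\zeta_i-\frac{t^2}2Ee_{i-1}\zeta_i^2+O(\delta/n).$$

The factor $e_{i-j}-e_{i-j-1}$ is bounded by $C\delta$ when $X_{i-j}\in I$ and by $C\delta^2$ otherwise. So term $j$ is bounded by $C\{\delta^2\theta_j(I)+\delta^3\alpha(j)\}$. The terms with $j>L$ thus contribute at most $\{C\epsilon_L+o(1)\}/n$, where

$$\epsilon_L=\lambda_L'(x)+\sum_{j>L}\alpha(j).$$

For $j\le L$, the factor equals $\mathrm it\zeta_{i-j}e_{i-1}+O(L\delta|\zeta_{i-j}|)$. Also $E|\zeta_{i-j}\zeta_i-\delta^2h_{i-j}h_i|\le C\delta^4$. Hence, uniformly in $L<i\le n$,

$$\Big|\varphi_i-\varphi_{i-1}+\frac{t^2}2Ee_{i-1}Q_i\Big|\le\frac{C\epsilon_L+o(1)}n,\qquad Q_i=\delta^2h_i\Big(h_i+2\sum_{j=1}^Lh_{i-j}\Big).\tag{5.13}$$

By (5.12), $nEQ_i\to s_L=\{f(x)+2\sum_{j=1}^Ld_j(x)\}\int h^2$.

Sum (5.13) over a block $k<i\le k+\ell$, where $k\ge L$ and $\ell=\lfloor n^{1/2}\rfloor$. Let $N$ be the number of visits to $I$ in the block. By (5.2), $EN^2\le C(\ell\delta)^2$. Within the block,

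$$|e_{i-1}-e_k|\le C\delta(N+\ell\delta),\qquad\sum_i|Q_i|\le(2L+1)\delta^2N.$$

So replacing every $e_{i-1}$ by $e_k$ costs $O\{\delta^3(\ell\delta)^2\}=o(\ell/n)$.

Next, the covariance of $h_{-j}h_0$ and $h_{s-j}h_s$ is bounded in absolute value by $P(I)$ for $0\le s\le j$, and by $\theta_{s-j}(I)$ for $s>j$. Hence $\sum_iQ_i$ has standard deviation $O\{\delta^2(\ell\delta)^{1/2}\}=o(\ell/n)$, and it may be replaced by its mean. We obtain, uniformly in $k$,

$$\Big|\varphi_{k+\ell}-\varphi_k\Big(1-\frac{t^2s_L\ell}{2n}\Big)\Big|\le\{C\epsilon_L+o(1)\}\frac\ell n.$$

Iterate from $\varphi_L=1+o(1)$. An incomplete last block contributes $O(\ell\delta^2)=o(1)$. Thus

$$\limsup_n|\varphi_n-\exp(-t^2s_L/2)|\le C\epsilon_L.$$

Now let $L\to\infty$ along a sequence on which $\epsilon_L\to0$.

*Step 4: tightness.* Divide $[-R,R]$ into intervals of a small length $\eta$, and map them by $u\mapsto x+u\delta$. Put $q=\lceil n^{1/3}\rceil$ and $\rho=\{\nu'(x)+1\}\eta$. The distribution function of $\nu$ is differentiable at $x$, so for large $n$ the interior of each image satisfies (5.10).

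Let $\Delta_n$ be the largest decrease of $W_n$ within any one of these intervals. Lemma 2.3 gives

$$\limsup_nE\Delta_n\le90\rho^{1/4}+C(R/\eta)\rho^{5/4}=O(\eta^{1/4}).$$

The oscillation of $W_n$ on an interval is at most $2\Delta_n$ plus the absolute increment between its endpoints. By Step 3 these increments converge jointly to those of $\sigma(x)W$. Letting $\eta\to0$ proves asymptotic equicontinuity. ∎

### 5.8 Proof of Theorem 4

(a) By reflection we may assume $x>m_0$. Let Lemma 2.4 hold at $x$, and let $b=-f'(x)/2>0$. Then $f(x)>0$. Fix $z$, and put $\delta=n^{-1/3}$ and

$$G(t)=F(t)-F(x)-f(x)(t-x),\qquad M_n(u)=W_n(u)+\delta^{-2}G(x+u\delta)-zu.$$

We use Groeneboom's (1985) switching relation. For large $n$, on the event $m_n<x$, we have $\hat f_n(x;m_n)\le f(x)+z\delta$ if and only if $\hat u_n\le0$, where $\hat u_n$ is the smallest maximizer of $M_n$ over $\{u:x+u\delta\ge m_n\}$. By Lemma 2.4, $M_n$ converges on compact intervals to $\sigma(x)W(u)-bu^2-zu$.

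The function $G$ is continuous, concave on $[m_0,\infty)$, and asymptotic to $-b(t-x)^2$ at $x$. So there are $m'<m_0$ and $b'>0$ with

$$G(t)\le-b'\min\{(t-x)^2,|t-x|\},\qquad t\ge m'.$$

Summing (2.6) over dyadic ranges gives $E\sup_{|u|\ge R}|W_n(u)|/|u|=O(R^{-1/2})$, uniformly in $n$. If this supremum is at most one and $m_n\ge m'$, then every admissible $u$ with $|u|\ge R$ satisfies

$$M_n(u)\le|u|\{1+|z|-b'\min(R,1/\delta)\}.$$

For large $R$ and $n$ this is less than $M_n(0)=0$. Hence $\hat u_n=O_P(1)$.

By the argmax continuous mapping theorem (Kim and Pollard, 1990), $\hat u_n$ converges in distribution to the almost surely unique maximizer of the limit process. By Brownian scaling and stationarity of increments, that maximizer is distributed as $\{\sigma(x)/b\}^{2/3}Z-z/(2b)$. The law of $Z$ is continuous, so

$$\Pr(\hat u_n\le0)\to\Pr[\{8b\sigma^2(x)\}^{1/3}Z\le z],$$

which is the stated limit.

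By (5.4) and Theorem 1, $\|\hat F_n(\cdot;\hat m)-F\|_\infty\to0$ in probability. Along a subsequence where this holds almost surely, $F$ is convex to the left and concave to the right of any limit point of $\hat m$. Such a point must be finite, and it is a mode. So $\hat m$ is consistent when the mode is unique.

(b) Lemma 2.1 and Theorem 1 give $E\|\hat f_n-\hat f_n(\cdot;m_0)\|_1=O(n^{-1/2})$, so we may use the true mode. Put $Y_n(x)=n^{1/3}\{f(x)-\hat f_n(x;m_0)\}$. If $B$ is a bounded interval supporting $f$, then

$$n^{1/3}E\|\hat f_n(\cdot;m_0)-f\|_1=2\int_B\int_0^\infty\Pr\{Y_n(x)>y\}\,dy\,dx.\tag{5.14}$$

The measure $\nu+|df|$ is finite. Let $M(x)=\sup_{h>0}h^{-1}(\nu+|df|)([x-h,x+h])$. The Hardy-Littlewood weak type inequality gives $\int_BM^{2/3}<\infty$.

For $x>m_0$, take $v=x+h$ in (2.1). This gives

$$f(x)-\hat f_n(x;m_0)\le f(x)-f(x+h)+T_h,\qquad T_h=\sup_{u\le x}\frac{|S_n((u,x+h])|}{n(x+h-u)}.$$

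Here $f(x)-f(x+h)\le hM(x)$. Applying (5.11) on dyadic ranges of $x+h-u$ gives

$$ET_h\le C[(nh)^{-1}+\{M(x)/(nh)\}^{1/2}].$$

With $h=yn^{-1/3}/\{2M(x)\}$, Markov's inequality yields

$$\Pr\{Y_n(x)>y\}\le\min\{1,CM(x)y^{-3/2}\},\qquad y\ge1.$$

The same holds for $x<m_0$. The integral of this bound over $y$ is at most $CM(x)^{2/3}$, so dominated convergence applies in (5.14).

If $f'(x)=0$ and $M(x)<\infty$, take instead $h=Rn^{-1/3}$. Then $\limsup_nE\{Y_n(x)\}_+\le C\{M(x)/R\}^{1/2}$ for every $R$, so these points contribute nothing. At almost all other points part (a) gives the limit. Since $Z$ is symmetric, $2E(-Z)_+=E|Z|$, and the result follows. ∎

### 5.9 Proof of Theorem 5

Put $\pi_\ell=a_{\ell-1}-a_\ell$ for all $\ell\ge1$. Then $\sum\pi_\ell=1$ and $\sum(\ell-1)\pi_\ell=\infty$. Generate clusters as in Section 5.6, now of all lengths and with marks of density $f$. Given a set $\Lambda$ of lengths, keep only the clusters with length in $\Lambda$. If exactly one of them covers $i$, let $X_i$ equal its mark. Otherwise let $X_i$ be an independent draw from $f$. As before, the process is stationary and time reversible and satisfies (2.2). Its marginal density is $f$.

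If $\Lambda$ is finite, then (2.5) holds. The pattern of ties is independent of $X_0$, so $\sigma^2=\kappa_\Lambda f$ with $\kappa_\Lambda=\sum_{j\in\mathbb Z}\Pr(X_j=X_0)$. Given a cluster covering $0$ and $j$, no other cluster covers either time with probability at least $e^{-2/3}>1/2$. Hence

$$\kappa_\Lambda\ge\frac16\sum_{\ell\in\Lambda}(\ell-1)\pi_\ell.$$

We choose increasing finite sets $\Lambda_i$ and increasing integers $n_i$ and $\ell_i$, starting from $\Lambda_0=\emptyset$ and $\ell_0=1$. First form $\Lambda_i$ by adding lengths greater than $\ell_{i-1}$ until $\kappa_{\Lambda_i}\ge i^6$. By Theorem 4(a) and Egorov's theorem, choose $n_i$ so that the $\Lambda_i$ process satisfies

$$\Pr\{n_i^{1/3}|\hat f_{n_i}(x;m_0)-f(x)|\le i\}\le\Pr\{|4f(x)f'(x)|^{1/3}|Z|\le1/i\}+1/i$$

for all $x$ with $f'(x)\ne0$ outside a set of $P$-measure at most $2^{-i}$. Then choose $\ell_i$ with $n_ia_{\ell_i}\le1/i$.

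Let $\Lambda=\bigcup\Lambda_i$. The first $n_i$ observations of the $\Lambda$ process agree with those of the $\Lambda_i$ process with probability at least $1-1/i$. By the Borel-Cantelli lemma, $P$-almost every $x$ lies in only finitely many exceptional sets. Since $f(x)>0$ wherever $f'(x)\ne0$, the theorem follows. ∎

## References

Anevski, D. (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

Anevski, D. and O. Hössjer (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist. 34*, 1874–1930.

Birgé, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist. 17*, 1532–1549.

Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist. 25*, 970–981.

Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab. 28*, 1028–1037.

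Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dedecker, J. and E. Rio (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist. 36*, 1–34.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab. 10*, 689–701.

Grenander, U. (1956). On the theory of mortality measurement, part II. *Skand. Aktuarietidskr. 39*, 125–153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539–555.

Groeneboom, P. and J. A. Wellner (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist. 10*, 388–400.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl. 20*, 135–141.

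Jeng, X. J. and P. A. Mykland (2008). A shape restricted nonparametric method with financial application. Technical Report 08-08, Department of Statistics, Purdue University.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist. 18*, 191–219.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A 31*, 23–36.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Scholze, F. A. and A. Steland (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

Seo, M. H. and T. Otsu (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist. 46*, 344–369.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields 107*, 467–492.

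von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist. 36*, 299–303.
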